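# Learning threshold neurons in an unknown basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn et al. (NeurIPS 2023) asked how a two-layer ReLU network learns to classify a noisy 1-sparse signal in an unknown basis. They analyzed an approximation to a three-parameter network that is given the basis, and left an end-to-end analysis open. We provide one for a network with an affine skip connection and a small initialization. Plain gradient descent on the empirical logistic loss, with one constant step size for all parameters, reaches arbitrarily small test error with polynomial width, sample size and running time. This holds down to the information-theoretic signal strength $\sqrt{2\log d}$, in a range where kernel predictors of polynomial norm have trivial square loss. Every neuron recovers a basis vector and, starting from zero bias, learns the universal threshold $\sqrt{2\log d}$. We also find a sharp phase transition at step size $4$. Above it, each trained neuron is active on a $d^{-1+o(1)}$ fraction of the inputs. Below it, each is active on all but such a fraction.

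## 1 Introduction

Can gradient descent find a hidden dictionary, and learn to denoise in it, from labels alone? The question is already difficult for the following task.

***Motivating example.*** Let $e_1,\dots,e_d$ be an unknown orthonormal basis of $\mathbb R^d$, whose elements we call atoms. Draw independently a uniform label $y\in\{\pm1\}$, a uniform index $J\in[d]$ and noise $\xi\sim\mathcal N(0,I_d)$, and set
$$x=\lambda y\,e_J+\xi. \tag{1}$$
Write $\sigma=\mathrm{ReLU}$, and let $S_\theta(\zeta)=\sigma(\zeta-\theta)-\sigma(-\zeta-\theta)$ be the soft-threshold function. A statistician who knew the basis could predict with $\sum_jS_\theta(e_j\cdot x)$, using the universal threshold $\theta=\sqrt{2\log d}$ of Donoho and Johnstone (1994). This predictor is a two-layer ReLU network. Three obstacles stand between it and a random initialization.

- ***The strongest signal is misleading.*** The class means point along $\sum_je_j$, which favors no atom over another.
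- ***Zero biases hide the atoms.*** The optimal predictor is odd, and the odd part of a bias-free two-layer ReLU network is linear.
- ***Finding the atoms is not enough.*** With bounded thresholds, the noise from $d$ coordinates overwhelms the signal. The thresholds must grow while the neurons interact, and the atoms must not be lost meanwhile.

### 1.1 Main scope of this work

Ahn et al. (2023) proposed (1) as a test for the theory of neural network training. Their concluding open problem is our subject.

> **Q.** Does gradient descent on a two-layer ReLU network learn (1) when the basis is unknown, and what part does the step size play?

With $\tilde x=(x,1)$ and $\omega_i=(w_i,b_i)$, we consider
$$f(x)=z\cdot\tilde x+\kappa\sum_{i=1}^m a_i\,\sigma(\omega_i\cdot\tilde x). \tag{2}$$
We initialize independently with $z=0$, $b_i=0$, $a_i\sim\mathrm{unif}\{\pm1\}$ and $w_i\sim\mathcal N(0,\kappa^2\alpha^2I_d)$. All of $z,a_i,w_i,b_i$ are then trained together by full-batch gradient descent (GD), with constant step size $\eta$, on the average of $\log(1+e^{-yf(x)})$ over $n$ samples. There is no layerwise training, normalization, regularization or prescribed bias schedule.

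### 1.2 Our contributions

***An end-to-end guarantee.*** Our main result describes both the test error and every neuron of the trained network.

**Theorem 1** (sparse coding with an unknown basis). *Fix $\delta>0$ and $\eta\in(0,6]\setminus\{4\}$, and let $\varsigma=\operatorname{sgn}(\eta-4)$. There is $C=C(\delta,\eta)$ such that the following holds for all fixed $\varepsilon,K>0$ as $d\to\infty$. Suppose*
$$(1+\delta)\sqrt{2\log d}\le\lambda\le(\log d)^K,\qquad m=\lceil d^C\rceil,\quad \alpha=m^{-C},\quad\kappa=\alpha^C,\quad n\ge\kappa^{-C}.$$
*There is a deterministic $T\le\kappa^{-2}$ such that, with probability $1-o(1)$, the network after $T$ steps has the following properties.*

1. *(Generalization.) $\Pr(yf(x)\le0)\le\varepsilon$, and $\mathbb E(f(x)/M-y)^2=o(1)$ for some scalar $M$.*
2. *(Dictionary recovery.) Each neuron $i$ has an index $j_i$ with $w_i/|w_i|=\varsigma\operatorname{sgn}(a_i)e_{j_i}+\tilde O(d^{-1/2})$. Each of the $2d$ values of $(j_i,\operatorname{sgn}a_i)$ is taken by $(1+o(1))m/(2d)$ neurons.*
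3. *(Thresholds.) For every $i$, $\;b_i/|w_i|=-\varsigma\,(1+o(1))\sqrt{2\log d}$.*
4. *(Sparsity.) Every neuron is active with probability $d^{-1+o(1)}$ if $\eta>4$, and with probability $1-d^{-1+o(1)}$ if $\eta<4$.*

***A phase transition in the step size.*** The value $\eta=4$ is where the skip connection starts to oscillate. Oscillation produces negative biases and sparse activations, and monotone convergence produces their mirror images. Since $\sigma(-\zeta)=\sigma(\zeta)-\zeta$, both regimes implement soft thresholding. In this model the step size determines the internal representation, and a large step is not needed for generalization.

***Sharpness of the signal condition and separation from kernels.*** Two short arguments put Theorem 1 in context. The first is classical in sparse detection (Ingster, 1997). The second is in the spirit of Yehudai and Shamir (2019).

**Proposition 1** (lower bounds; see Appendix D). *(a) If $\lambda\le(1-\delta)\sqrt{2\log d}$, every classifier has error $\frac12-o(1)$, even if it is given the basis.*

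*(b) Let $\lambda\le(\log d)^K$ and let the basis be uniformly random. Let $\mathcal K$ be a kernel chosen independently of the basis, with $\mathcal K(x,x)\le(d+|x|)^{C'}$ for a fixed $C'$. With probability $1-o(1)$, every $f$ in the unit ball of its reproducing kernel Hilbert space has $\mathbb E(f(x)-y)^2\ge1-o(1)$.*

***Limitations.*** The proof uses the skip connection and the small scales $\alpha,\kappa$. The experiments of Ahn et al. instead use a shared bias, He initialization and no skip connection. Our polynomial exponents are large. The skip connection is stable for $\eta<8$, so our oscillating regime lies below the edge of stability itself.

### 1.3 Related work

***Edge of stability and thresholds.*** Following the experiments of Cohen et al. (2021), Ahn et al. (2023) showed that oscillations drive the bias negative in a "mean model" for the initial phase of training with a known basis. The idea that oscillation creates threshold neurons is theirs. Nguyen et al. (2026) follow the full large-step trajectory of a two-neuron classifier on three points. Neither analysis involves learning a dictionary.

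***Sparse coding.*** Arora et al. (2015) analyze dedicated dictionary learning algorithms. Nguyen et al. (2018) study autoencoders, and Allen-Zhu and Li (2022) study classifiers, with biases that follow prescribed rules. Karp et al. (2021) show that a convolutional network learns one signal direction together with a denoising threshold.

***Feature learning.*** *Few directions.* Joint training of both layers has been analyzed for XOR-type data (Refinetti et al., 2021; Glasgow, 2024; LaBonte and Muthukumar, 2026).

*Many directions.* Guarantees for many orthogonal directions typically use layerwise training (Oko et al., 2024; Ren and Lee, 2024) or a student matched to a bias-free teacher (Li et al., 2020; Ren et al., 2025). Abedsoltan et al. (2026) prove that neurons specialize to clusters under population gradient flow from a small initialization.

*Techniques.* The decoupling of small neurons goes back at least to Maennel et al. (2018). Our skip connection does the work of the preprocessing by which Damian et al. (2022) remove the linear part of a target. Controlling perturbations through curvature along a reference trajectory follows Elkabetz and Cohen (2021) and Glasgow et al. (2025).

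To our knowledge, Theorem 1 is the first guarantee for GD on (1) with an unknown basis.

## 2 Single-neuron dynamics

At first the hidden layer contributes almost nothing to $f$, and each neuron evolves separately.

### 2.1 Basic properties and conventions

***Conventions.*** Constants $c>0$, and those in $O(\cdot)$ and $\asymp$, may depend on $\delta,\eta,\varepsilon,K$. The notation $\tilde O$ hides powers of $\log d$, so $\lambda=\tilde O(1)$. The symbol $\mathsf P$ denotes a power of $d$ whose exponent depends only on $\delta,\eta$ and may change between lines. The constant $C$ is chosen after all these exponents. We write $Z$ for a standard normal variable, $\varphi,\Phi$ for its density and distribution function, and $\|\cdot\|$ for the $L^2$ norm under (1).

***Basic properties.*** Put $u=d^{-1/2}\sum_je_j$, $x_u=u\cdot x$ and $\mu=\lambda/\sqrt d$, so that $\mathbb E[yx]=\mu u$. Let $\Pi$ project onto $u^\perp$, and let $v_j=\Pi e_j/|\Pi e_j|$. Given $y$, the variable $x_u\sim\mathcal N(y\mu,1)$ is independent of $\Pi x$. The model is invariant under permutations of the atoms and under the *flip* $(x,y)\mapsto(-x,-y)$.

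The *residual* of $f$ is
$$r=\frac{y}{1+e^{yf}}=\frac y2-\tau(f),\qquad\tau(\zeta)=\tfrac12\tanh(\zeta/2).$$
We have $\tau'(f)=|r|(1-|r|)\le\frac14$. Thus any two predictors satisfy
$$(r_1-r_2)(f_1-f_2)\le-4(r_1-r_2)^2. \tag{3}$$
Writing $\hat{\mathbb E}$ for the sample average, one GD step adds
$$\eta\hat{\mathbb E}[r\tilde x]\ \text{ to }z,\qquad \eta\kappa a_i\hat{\mathbb E}[r\sigma'(\omega_i\cdot\tilde x)\tilde x]\ \text{ to }\omega_i,\qquad\eta\kappa\hat{\mathbb E}[r\sigma(\omega_i\cdot\tilde x)]\ \text{ to }a_i.$$

### 2.2 Two regimes depending on the step size

We first give an informal picture. The skip connection converges to $2\mu x_u$, with error proportional to $\varrho^k$ at step $k$, where $\varrho=1-\eta/4$. Meanwhile each neuron is pulled onto the line through $u$, and its bias receives increments with the sign of $\varrho^k$, starting at $k=1$.

1. If $\eta<4$, all the increments are positive.
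2. If $\eta>4$, they alternate, and each negative increment outweighs the next positive one.

The collapse onto $u$ turns out to be useful. Once the skip connection has converged, $u$ exerts no more attraction. Each neuron is left with a nonzero bias and a tiny component in $u^\perp$. A cubic term amplifies this component, as in the tensor power method. Because the component starts so small, its largest coordinate dominates long before the cubic approximation fails. This prevents any neuron from settling on a mixture of atoms.

### 2.3 Results

Let $y_i$ be the initial value of $a_i$. Let $j_i$ maximize $\varsigma y_i\,w_i\cdot e_j$ over $j$ at initialization. The pairs $(j_i,y_i)$ are independent and uniform.

**Theorem 2** (each neuron selects an atom; see Appendix A). *There are $C_0=C_0(\eta)$ and deterministic numbers $\theta_*\in(1,2)$ and $\Lambda\asymp\lambda$ with the following property. With probability $1-o(1)$, at step $T_1=\lceil\alpha^{-C_0}\rceil$ every neuron satisfies*
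$$|a_i-y_i|\le\mathsf P\kappa^2T_1^2,\qquad \varsigma\omega_i=\frac{\eta\kappa T_1}{2d}\Big[\Lambda\,(y_iv_{j_i},-\theta_*)+O(\alpha)\Big].$$

At this time the dictionary has been found, but the thresholds are still of constant size.

## 3 Understanding the growth of the thresholds

### 3.1 Approximating GD with the "symmetric model"

For $\vartheta=(a,\chi)$ let $\psi(\vartheta)=a\,\sigma(\chi\cdot\tilde x)$. Set
$$a_0=\sqrt{\frac{\kappa m}{2d}},\qquad\vartheta_i=a_0\,(a_i,\varsigma\omega_i),\qquad h=\frac{\eta\kappa}{2d},$$
and identify step $k$ with time $t=hk$. Then $f$ is an affine function plus $\frac{2d}m\sum_i\psi(\vartheta_i)$.

Theorem 2 suggests replacing the neurons of type $(j,y)$ by the single unit
$$\vartheta_{j,y}=\big(ya,\ (ys\,n_j,-B)\big),\qquad n_j=\sqrt{1-\beta^2}\,v_j+\beta u .$$
With $A=as$ and $\theta=B/s$, the resulting predictor is
$$F(x)=\gamma x_u+A\sum_jS_\theta(n_j\cdot x).$$
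We choose $\gamma$ to minimize the population loss. By symmetry, the residual $r^*$ of $F$ then satisfies
$$\mathbb E[r^*\tilde x]=0. \tag{4}$$
Write $\chi=(sn_1,-B)$. The ***symmetric model*** is the gradient flow of the population loss of $F$:
$$\dot\chi=a\Gamma,\qquad\dot a=\Gamma\cdot\chi,\qquad\Gamma=2d\,\mathbb E[r^*\sigma'(\chi\cdot\tilde x)\tilde x]. \tag{5}$$
It starts at $t_0=hT_1$ from $a=a_0$ and $\chi=a_0t_0\Lambda(v_1,-\theta_*)$. Permutation symmetry preserves the form of $\chi$. The quantity $a^2-|\chi|^2>0$ is conserved. On dynamical variables, a prime denotes $a^{-1}\,d/dt$.

### 3.2 Two regimes for the symmetric model

Let $p=\Phi(-\theta)$. The quantity $Y=dAp/\lambda$ compares the noise passing the thresholds with the signal. The following picture is made precise in Appendix B.

1. ***Signal regime.*** While $Y\ll1$, the units grow along a fixed ray and $\theta\approx\theta_*$.
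2. ***Denoising regime.*** Once $Y\asymp1$, the norm keeps growing, but the noise rotates the units so that $Y$ stays bounded. Hence $p\lesssim\lambda/(dA)$. When the output reaches constant size, $p=\tilde O(1/d)$, which gives the universal threshold.

### 3.3 Results for the symmetric model

We may assume $\varepsilon\le\frac14$. Let $t_*$ be the first time at which $\mathbb E|r^*|=\varepsilon$.

**Theorem 3** (symmetric model; see Appendix B). *We have $t_*\le\log^2d$. On $[t_0,t_*]$:*

*(a) $|\chi|'\ge c$, $\ a|\chi|=\tilde O(1)$, $\ 1\le\theta\le\sqrt{2\log d}$, $\ \beta=\tilde O(d^{-1/2})$, $\ |\gamma|\le1$, and $\Pr(|F|\le4/\varepsilon)\ge\varepsilon/2$.*

*(b) With $r^*$ held fixed, $\nabla_\chi\Gamma\preceq d^{-c}|\chi|^{-1}I_{d+1}$.*

*(c) The curve $\chi/|\chi|$ has length at most $\log\mathsf P$.*

*(d) At time $t_*$, $p=\tilde O(1/d)$ and $\|F/M-y\|=o(1)$ for some $M\ge c$.*

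Parts (b) and (c) imply that relative errors are amplified only by a fixed power of $d$, however small $\kappa$ is. This is why polynomial width suffices.

**Theorem 4** (GD follows the symmetric model; see Appendix C). *With probability $1-o(1)$, throughout $[t_0,t_*]$,*
$$\max_i|\vartheta_i-\vartheta_{j_i,y_i}|\le m^{-1/9}|\chi|,\qquad\|f-F\|\le\mathsf Pm^{-1/9}.$$

*Proof of Theorem 1.* Take $T=\lfloor t_*/h\rfloor$; the model changes by at most $\mathsf Ph$ between $hT$ and $t_*$. Then $\Pr(yf\le0)\le2\mathbb E|r|\le3\varepsilon$. After rescaling $\varepsilon$, this and Theorem 3(d) give item 1. Items 2 and 3 follow from Theorems 3(a), 3(d) and 4, together with Chernoff's bound for the types $(j_i,y_i)$. Item 4 follows because $\Pr(n_j\cdot x>\theta)=(1+o(1))(p+\frac1{2d})$. ∎

## 4 Conclusion

GD solves the sparse coding problem in three stages. Fitting the class mean creates a bias, the bias exposes the atoms, and the noise pushes the thresholds up to $\sqrt{2\log d}$. The step size leaves its mark in the first stage. Several questions remain.

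- ***Removing the skip connection.*** Without it, hidden units must cancel the linear term themselves, and they no longer decouple.
- ***Larger step sizes.*** The restriction $\eta\le6$ keeps Lemma 2 short. For $\eta>8$ the skip connection is unstable, and a different analysis is needed.
- ***Sharp sample complexity.*** We do not know the smallest polynomial sample size at which GD succeeds.

# Appendix

## A Proofs for the single-neuron dynamics

### A.1 Reduction to one neuron

**Lemma 1** (sampling error). *With probability $1-o(1)$, for all networks (2) with parameters bounded by $\kappa^{-1}$ and all $\omega$,*
$$\big|(\hat{\mathbb E}-\mathbb E)[r\sigma'(\omega\cdot\tilde x)\tilde x]\big|\le\kappa^3.$$

*Proof.* Truncate to $|x|\le d\log n$. With probability $1-o(1)$ this affects no sample, and it changes expectations by less than $1/n$. For fixed $r$, each coordinate of the integrand is a fixed bounded function times a halfspace indicator, so the VC inequality applies. Take a union bound over a net of parameters that determines $r$ to accuracy $1/n$. Such a net has log-cardinality at most $\mathsf Pm\log n$. The resulting error is at most $\mathsf P\sqrt{m/n}\,(\log n)^{O(1)}\le\kappa^3$. ∎

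The lemma covers all three gradients: take $\omega=(0,1)$ for $z$, and use homogeneity for $a_i$. All iterates considered below satisfy its parameter bound.

For $k\le T_1$, induction gives $|\omega_i|\le\mathsf P\kappa T_1$ and $|a_i-y_i|\le\mathsf P\kappa^2T_1^2$. Hence the hidden layer has norm at most $\mathsf P\kappa^2mT_1$.

The population loss of an affine predictor is convex and $\frac{1+\mu^2}4$-smooth, so its GD map is nonexpansive. By symmetry its iterates from zero have the form $\gamma_kx_u$. The actual skip connection is therefore within $\mathsf P\kappa^2mT_1^2$ of them.

Let $r_k$ be the residual of $\gamma_kx_u$, and let $V_k(\omega)=\mathbb E[r_k\sigma(\omega\cdot\tilde x)]$. Using the flip when $y_i=-1$, the vector $\omega=(y_iw_i,b_i)/\kappa$ obeys
$$\omega^{k+1}=\omega^k+\eta\nabla V_k(\omega^k)+O(\kappa),\qquad\omega^0=(\alpha\hat w,0),\quad\hat w\sim\mathcal N(0,I_d). \tag{6}$$

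By a union bound we may assume the following for every neuron. The numbers $\hat w\cdot e_j$ are bounded by $\log d$ and pairwise at least $1/(md^3)$ apart. Moreover $|\hat w\cdot u|\le\log d$ and $|\hat w|\ge\sqrt d/2$.

### A.2 The sign of the bias

Write $\omega=(w+eu,b)$ with $w\perp u$ and $e\in\mathbb R$.

**Lemma 2** (collapse). *At step $k_0=\lceil\log^2d\rceil$ we have $e\asymp\mu$, $\;-\varsigma b\asymp\mu$, and $w=c_1\alpha\Pi\hat w+O(\mathsf P\alpha^2)$ for some scalar $c_1\asymp1$.*

*Proof.* We have $\mathbb E[r_k\mid x_u]=\tau(2\mu x_u)-\tau(\gamma_kx_u)$. Hence
$$2\mu-\gamma_{k+1}=(\varrho+O(\mu^2))(2\mu-\gamma_k),\qquad\varrho=1-\eta/4\in[-\tfrac12,1)\setminus\{0\}.$$

At $k=0$ the residual is $y/2$ and the bias is zero. By the flip, the weight gradient is exactly $\mu u/4$. The bias gradient is
$$\frac1{2d}\sum_j\Big(\Phi\big(\lambda\,\hat w\cdot e_j/|\hat w|\big)-\tfrac12\Big)=O\big(\mu|\hat w\cdot u|/|\hat w|+\lambda^3/d\big)=o(\mu).$$

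For $k\ge1$ we expand around $w=0$. Given $y$, the vector $\Pi x$ is independent of $x_u$, centered, and has covariance $(1+\mu^2)\Pi$. Thus, while $e\asymp\mu$, each step multiplies $w$ by a scalar, up to an error $O(\mathsf P|w|^2+\kappa)$.

Measure $(e,b)$ in units of $\eta\mu/2$. As $d\to\infty$, the recursion converges to
$$(e^1,b^1)=(\tfrac12,0),\qquad e^{k+1}=e^k+\varrho^k\,\mathbb E[Z^2\mathbf 1\{e^kZ+b^k>0\}],\qquad b^{k+1}=b^k+\varrho^k\varphi(b^k/e^k).$$
The multiplier of $w$ converges to $1-\varrho^k(b^k/e^k)\varphi(b^k/e^k)/e^k$. The increments decay geometrically, uniformly in $d$, so it suffices to study this limit.

If $\varrho>0$, both coordinates increase. Then $e^k\ge\frac12$ and $b^\infty\ge\varrho\varphi(0)$.

If $\varrho<0$, we show by induction that $b^k\le0$ and $e^k\ge\frac16$. While $b^k\le0$, the increments of $e$ have size at most $|\varrho|^k/2$, so
$$e^k\ge\frac12-\frac{|\varrho|}{2(1-\varrho^2)}\ge\frac16.$$
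An odd step lowers both $e$ and $b$, and therefore lowers $\varphi(b/e)$. The next step restores at most a fraction $|\varrho|$ of the decrease in $b$. This closes the induction and gives $b^\infty\le-|\varrho|(1-|\varrho|)\varphi(0)$.

Since $|\zeta|\varphi(\zeta)\le\frac14$, all multipliers are at least $\frac14$ in both cases. They are also $1+O(|\varrho|^k)$, so their product is of order one. ∎

### A.3 The limiting potential

For $k\ge k_0$ we may replace $V_k$ in (6) by $V=\mathbb E[r_\infty\sigma(\omega\cdot\tilde x)]$, where $r_\infty$ is the residual of $2\mu x_u$. Since $\mathbb E[r_\infty\tilde x]=0$, the function $V$ is even. So $\varsigma\omega$ obeys the same recursion as $\omega$. From now on write $\varsigma\omega=(w+eu,-B)$, where $B>0$, and let $w_j=w\cdot e_j$.

Multiplying the density of $x_u$ given $y$ by $|r_\infty|$ gives $e^{-\mu^2/2}\varphi(x_u)/(2\cosh\mu x_u)$, which does not depend on $y$. Let $c_\mu=\frac12+o(1)$ be its integral. Let $\bar Z$ have the normalized density, independently of $Z$, and put $W=|w|Z+e\bar Z$. Since $\sum_jw_j=0$,
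$$V=\frac{c_\mu}{2d}U,\qquad U=\sum_j\Psi(\lambda w_j), \tag{7}$$
where
$$\Psi(\zeta)=\mathbb E[\sigma(W-B+\zeta)-\sigma(W-B-\zeta)]-2\zeta\Pr(W>B).$$

Suppose $|(w,e)|\asymp B\asymp1$. The density $f_W$ is even, log-concave and smooth in $(|w|^2,e)$. It converges with its derivatives to a Gaussian density. Also $\Psi$ is odd, $\Psi'(0)=0$, and $\Psi''(\zeta)=f_W(B-\zeta)-f_W(B+\zeta)$. Therefore
$$\Psi'(\zeta)\asymp\min(\zeta^2,1),\qquad\Psi''(\zeta)=O(|\zeta|),\qquad\Psi'(\zeta)=c_2\zeta^2+O(\zeta^4), \tag{8}$$
with $c_2=-f_W'(B)\asymp1$. The derivatives of $\Psi(\zeta)$ in $|w|^2$, $e$ and $B$ are $O(\min(|\zeta|^3,|\zeta|))$. Applying $\Psi'$ coordinatewise, we obtain a scalar $R$ with
$$\nabla_wU=\lambda\Pi\Psi'(\lambda w)+Rw,\qquad|R|+|\partial_eU|+|\partial_BU|\lesssim\sum_j\min(|\lambda w_j|^3,|\lambda w_j|). \tag{9}$$

Finally, divide $\omega$ by $\mu$. By homogeneity, (6) becomes gradient ascent on $U$ with step $h_0\asymp1/(\lambda\sqrt d)$ and errors at most $\mathsf P\kappa$. It starts from $|e|\asymp B\asymp1$.

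### A.4 Proof of Theorem 2

Relabel the atoms so that $w_1$ is the largest coordinate. By Lemma 2, this is the coordinate $j_i$.

***Step 1: one coordinate wins.*** For $j\ge2$ let $D_j=w_1-w_j$. Let $\Delta=\log(D_{\max}/D_{\min})$. Initially $D_{\min}\ge\alpha/(\mathsf Pm)$, $D_{\max}\le\mathsf P\alpha$ and $e^\Delta\le m^2$.

Assume for now that $\alpha^2\le D_{\min}\le D_{\max}\le\sqrt\alpha$, that $e^\Delta\le m^2$, and that $|e|\asymp B\asymp1$. Put $h_1=h_0c_2\lambda^3$. By (8) and (9), one step changes $\log D_j$ by
$$h_1(2w_1-D_j)+O(h_1D_{\max}d^{-10}).$$
The map $D\mapsto\log D-h_1D$ is increasing on this range, and $w_1=\frac1d\sum_jD_j$. This has three consequences.

- $D_{\min}$ increases, because $2w_1-D_{\min}\ge w_1/2\ge D_{\max}/(2d)$.
- $\log D_{\max}$ increases by at most $3h_1D_{\max}$.
- While $\Delta\ge d^{-3}$, it decreases by at least $\frac14h_1D_{\max}\min(\Delta,1)$.

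So $\Delta$ falls below $d^{-3}$ by the time the sum of $h_1D_{\max}$ over the steps is $O(\log m)$, with an absolute constant. This takes at most $\alpha^{-2}$ steps. During them $D_{\max}\le\mathsf P\alpha m^{O(1)}<\sqrt\alpha$, and $(e,B)$ changes by $o(1)$ by (9). This justifies the assumptions.

At the end, $w=sv_1+w_\perp$ with $w_\perp\perp u,v_1$, where $s\ge\alpha^2$ and
$$|w_\perp|\le s/d. \tag{10}$$

***Step 2: the cone (10) is invariant.*** Suppose (10) holds and $|(w,e)|\asymp B\asymp1$. Then $|w_j|\le3s/d$ for $j\ge2$. With $\Upsilon=\lambda\min(\lambda^2s^2,1)$, (8) and (9) give
$$\partial_sU-Rs\asymp\Upsilon,\qquad|\nabla_{w_\perp}U-Rw_\perp|\lesssim\frac{\lambda^3s}{d}|w_\perp|=o(\Upsilon)\frac{|w_\perp|}s,$$
and $|R|+|\partial_eU|+|\partial_BU|\lesssim s\Upsilon$. Both $h_0R$ and $h_0\Upsilon/s$ are $o(1)$. One step therefore replaces $|w_\perp|/s$ by at most
$$(1-ch_0\Upsilon/s)\,|w_\perp|/s+\mathsf P\kappa/s. \tag{11}$$
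This preserves (10).

Fix a small constant $c_0$. While $s\le c_0$, each step increases $s$ by $\Theta(h_0\Upsilon)$. It changes $(e,B)$ by $O(s)$ times that increase. Hence $s$ reaches $c_0$ within $\alpha^{-5}$ steps, while $(e,B)$ moves by only $O(c_0^2)$.

***Step 3: convergence to a ray.*** On $w_\perp=0$, uniformly in $C^2$ on compact subsets of $\{s>0,B>0\}$,
$$U/\lambda\to U_\infty=s\Big(1-2\Phi\big(-B/\sqrt{s^2+e^2}\big)\Big).$$
Indeed, the terms $j\ge2$ in (7) contribute $\tilde O(d^{-2})$. For large $\zeta$, $\Psi(\zeta)$ equals $\zeta(1-2\Pr(W>B))-B$ up to Gaussian tails.

On the unit sphere let $\theta=B/\sqrt{s^2+e^2}$. Then
$$U_\infty=\frac{s}{\sqrt{s^2+e^2}}\cdot\frac{1-2\Phi(-\theta)}{\sqrt{1+\theta^2}}.$$
The derivative of the second factor is $(2\varphi(\theta)-\theta\,\Xi(\theta))/(1+\theta^2)^{3/2}$, where
$$\Xi(\theta)=\mathbb E[Z^2\mathbf 1\{|Z|\le\theta\}]=1-2\Phi(-\theta)-2\theta\varphi(\theta).$$
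The numerator has negative derivative, is positive at $1$, and is negative at $2$.

So $U_\infty$ has exactly one critical point on the open quarter-sphere, a nondegenerate maximum. Its positive superlevel sets are compact. Fix one that contains the direction reached in Step 2 well inside it. For large $d$, $U/\lambda$ also has exactly one critical point $\omega_*$ there, a uniformly nondegenerate maximum. Evenness in $e$ shows that $\omega_*\propto(v_1,-\theta_*)$ with $\theta_*\in(1,2)$. By permutation symmetry and Euler's identity,
$$2d\,\nabla V(\omega_*)=\Lambda(v_1,-\theta_*),\qquad\Lambda\asymp\lambda.$$

Let $\iota=h_0\lambda/|\omega|=o(1)$. In the superlevel set, each step has the following effects.

- It increases $\log|\omega|$ by $\Theta(\iota)$, by Euler's identity.
- It contracts $|w_\perp|/s$ by a factor $1-c\iota$, up to $\mathsf P\kappa\iota$, by (11) and homogeneity.
- It moves the direction of $(s,e,B)$ by a gradient ascent step for $U/\lambda$ of size $(1+o(1))\iota$. The gradient error is $\tilde O(|w_\perp|/s)+\mathsf P\kappa$.

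The direction thus stays in the superlevel set and enters a fixed neighborhood of $\omega_*$ once $\sum\iota$ exceeds a constant. There it contracts by a factor $1-c\iota$ per step, up to the stated errors. Since $|\omega|$ grows linearly, after $k$ steps of this stage the direction is within $\mathsf P(k^{-c}+\kappa)$ of $\omega_*$, with $c=c(\eta)$.

Summing the increments in (6), and taking $C_0$ large, gives $\varsigma\omega^{T_1}=\eta T_1[\nabla V(\omega_*)+O(\alpha/d)]$. This is the claim. ∎

## B Proofs for the symmetric model

In this appendix $r$ means $r^*$. Put
$$\phi=\varphi(\theta),\qquad g=\mathbb E\sigma(Z-\theta)=\phi-\theta p,\qquad Q=\mathbb E|r|,\qquad H=\mathbb E\tau'(F),\qquad X=\frac{2HY}Q.$$
For $\theta\ge1$, standard Gaussian tail estimates give $\theta<\phi/p\lesssim\theta$ and $\mathbb ES_\theta(Z)^2\lesssim p/\theta^2$. They also give $c\le\theta g/p\le1$, with $\theta g/p\to1$ as $\theta\to\infty$.

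The loss decreases along (5) and starts below $1$. Hence $\Pr(yF<-4/\varepsilon)\le\varepsilon/4$. Before $t_*$ we also have $\varepsilon\le Q\le\Pr(yF\le4/\varepsilon)+\varepsilon/4$. Consequently
$$\Pr(|F|\le4/\varepsilon)\ge\varepsilon/2,\qquad H\ge H_0(\varepsilon)>0.$$

We work under the following hypotheses. They hold strictly at $t_0$, and Section B.3 shows that they persist:
$$1\le\theta\le\sqrt{2\log d},\qquad|\beta|\le d^{-0.49},\qquad A\le1,\qquad Y\le1/H_0. \tag{12}$$
They imply $X=O(1)$ and $Adp=\tilde O(1)$. With $\nu=\sqrt A+d^{-1/2}$, it follows that
$$\phi\nu=\tilde O(d^{-1/2}),\qquad\nu(\sqrt{dp}+1)=\tilde O(1). \tag{13}$$

Given $(y,J)$, the variables $n_j\cdot x$ are Gaussian with unit variance and common correlation $\rho=O(d^{-0.98})$. Their means are $y\lambda_0$ for $j\ne J$ and $y\lambda_1$ for $j=J$, where
$$\lambda_0=\tilde O(d^{-0.99}),\qquad\lambda_1=\lambda+\tilde O(d^{-0.98}).$$

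### B.1 Moment bounds

Let $N=\#\{j:|n_j\cdot x|>\theta\}$ and $\bar N=\mathbb E[\tau'(F)N]/H$.

**Lemma 3** (moments). *Under (12), both $\|N-2dp\|$ and $\|N-\bar N\|$ are $\tilde O(\sqrt{dp}+1)$. Moreover $\gamma=\tilde O(d^{-0.49})$, $\;\|F\|=\tilde O(\nu)$, and*
$$\partial_uF=\mu Q/H+A\beta(N-\bar N). \tag{14}$$

*Proof.* Condition on $(y,J)$; by symmetry the norms do not depend on these values. For $j\ne J$, the indicator of $|n_j\cdot x|>\theta$ has mean $2p(1+\tilde O(d^{-0.98}))$. Its first Hermite coefficient is $\tilde O(pd^{-0.98})$, because the event is symmetric. Two such indicators therefore have covariance $\tilde O(pd^{-1.96})$. This bounds $N-2dp$, and $H\ge H_0$ then bounds $N-\bar N$.

We have $\partial_uF=\gamma+A\beta N$. Gaussian integration by parts in (4) gives
$$0=\mathbb E[rx_u]=\mu Q-\mathbb E[\tau'(F)\partial_uF].$$
This proves (14) and the bound on $\gamma$.

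Since $v_j\cdot v_l<0$ for $j\ne l$, we have $|\Pi\nabla F|\le A\sqrt N$. Together with (14), this gives $\|\nabla F\|=\tilde O(\nu)$. The conditional mean of $F$ is $\tilde O(|\gamma|\mu+A+Adp|\lambda_0|)=\tilde O(\nu)$. The Gaussian Poincaré inequality finishes the proof. ∎

### B.2 The residual seen by one neuron

Let $\zeta=n_1\cdot x$. For a unit vector $\hat n\perp n_1$ and $l\in\{0,1,2\}$, put $\pi_l=(\hat n\cdot x)^l$. Define the density $\mathfrak r_l$ by $\mathbb E[r\pi_l\mathbf 1\{\zeta\in I\}]=\int_I\mathfrak r_l$. Write $\mathbb E^\circ[\cdot]=\mathbb E[\,\cdot\,\mathbf 1\{J\ne1\}]$.

**Lemma 4** (effective dynamics). *Under (12),*
$$s'=\lambda Q(1-X)\,\Xi(\theta)+E_1,\qquad B'=\lambda Q\big[2\phi(1-X)+Xg/p\big]-Q+E_2. \tag{15}$$
*Here $E_1=o(\lambda)$ and $E_2=o(\lambda/\theta)$, and both are $O(d^{-c})$ when $A\le d^{-1/2}$. Furthermore,*
$$2d\,\mathfrak r_l(\theta)=-2\lambda Q(1-X)\,\theta\phi\,\mathbb E^\circ[\pi_l]+O(d^{-c}). \tag{16}$$

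*Proof.* ***Removing one direction.*** Write $x=\zeta n_1+x_\perp$. Given $(y,J)$, the two parts are independent. The range $|\zeta|>\log d$ contributes less than any power of $1/d$. So fix $|\zeta|\le\log d$ and $J\ne1$. With $F_0=F(x_\perp)$ and $S=AS_\theta(\zeta)$,
$$F=F_0+S+\zeta L,\qquad L=\gamma\beta+A\rho\int_0^1\#\{j\ge2:|n_j\cdot(x_\perp+q\zeta n_1)|>\theta\}\,dq.$$

The counts in this integral involve Gaussians of variance $1-\rho^2$ and correlation $O(d^{-0.98})$. All but one have mean $\tilde O(d^{-0.98})$. They therefore obey the bound proved for $N$ in Lemma 3.

Put $L_0=\gamma\beta+2A\rho dp=\tilde O(d^{-0.98})$, and let $\mathrm{err}$ denote any term of size $\tilde O(d^{-0.98}\nu)$ in $L^2$ over $x_\perp$. Then $L=L_0+\mathrm{err}$. Integrating over $\zeta$ shows that $F_0=\tilde O(\nu)$ in $L^2$, and that $\mathbb E^\circ\tau'(F_0)=H+\tilde O(d^{-0.98})$.

The conditional density of $\zeta$ is $\varphi(\zeta)(1+y\lambda_0\zeta+\tilde O(d^{-1.98}))$. In terms already carrying a factor $L_0$ or $\lambda_0$, we may replace $\tau'$ by $\frac14$ and $|r|$ by $\frac12$, at a cost of $\mathrm{err}$. So the contribution of $J\neq1$ to $\mathfrak r_l(\zeta)$ is
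$$\varphi(\zeta)\Big(\mathbb E^\circ\big[(\tfrac y2-\tau(F_0+S))\pi_l\big]+L_1\zeta\,\mathbb E^\circ[\pi_l]+\mathrm{err}\Big),\qquad L_1=\frac{\lambda_0}2-\frac{L_0}4. \tag{17}$$

Let $r_0=\frac y2-\tau(F_0)$. The flip gives $\mathbb E^\circ[r_0\pi_l]=0$ for $l=0,2$, and $\mathbb E^\circ[\pi_1]=0$. For $l=0$, (17) becomes
$$\varphi(\zeta)\big(L_1\zeta-HS+O(S^2)+\mathrm{err}\big). \tag{18}$$

***Using the skip connection.*** Given $J=1$, we have $y\zeta=\lambda_1+Z$. Since $\big||r|-\frac12\big|\le\min(1,|F|)$,
$$\mathbb E[r\zeta\mid J=1]=\lambda_1Q+O(\min(1,\|F\|)).$$
Substitute this and (18) into $\mathbb E[r\zeta]=0$, and use $\mathbb E[ZS_\theta(Z)]=2p$. The result is
$$L_1=2pHA-\lambda Q/d+\mathrm{err}=-\lambda Q(1-X)/d+\mathrm{err}. \tag{19}$$

Next, $|\hat n\cdot e_1|=O(d^{-0.49})$, so $\mathbb E[r\pi_1\mid J=1]=\tilde O(d^{-0.49}+\nu)$. This contributes only $\mathrm{err}$ to $\mathbb E[r\pi_1]=0$. When we integrate (17) with $l=1$, the term linear in $S$ vanishes by oddness, and the quadratic term is $\tilde O(A^2p)$. Hence $\mathbb E^\circ[r_0\pi_1]=\mathrm{err}$.

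***Conclusion.*** At $\zeta=\theta$ we have $S=0$. The event $J=1$ contributes $O(\varphi(\lambda_1-\theta))=O(d^{-c})$ to $2d\,\mathfrak r_l(\theta)$, because $\lambda\ge(1+\delta)\sqrt{2\log d}$. By (13), $d\phi\cdot\mathrm{err}=\tilde O(d^{-0.48})$. Now (17) and (19) give (16).

By (5), $s'=2d\int_\theta^\infty\zeta\,\mathfrak r_0$ and $B'=-2d\int_\theta^\infty\mathfrak r_0$. Up to $O(d^{-c})$, the event $J=1$ contributes $\lambda Q+O(\min(1,\|F\|))$ to the first and $-Q$ to the second. For $J\ne1$, use (18), (19) and
$$\int_\theta^\infty\zeta^2\varphi=p+\theta\phi,\qquad\int_\theta^\infty\zeta S_\theta\,\varphi=p,\qquad\int_\theta^\infty\zeta\varphi=\phi,\qquad\int_\theta^\infty S_\theta\,\varphi=g.$$
This gives (15) with
$$E_1=O\big(\min(1,\|F\|)+\lambda A/\theta+d^{-c}\big),\qquad E_2=O\big(\lambda A/\theta^2+d^{-c}\big).$$
If $A\le d^{-1/2}$, both are $O(d^{-c})$. Otherwise $p=\tilde O(d^{-1/2})$, so $\theta\to\infty$ and the general bounds follow. ∎

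**Lemma 5** (tilt). *Under (12), the component $e=s\beta$ satisfies*
$$e'=\tilde O(d^{-1/2})-A\beta\,\mathbb E[\tau'(F)(N-\bar N)^2]+2d\,\mathfrak r_0(\theta)\beta.$$

*Proof.* By symmetry and (4), $e'=\mathbb E[rNx_u]=\mathbb E[r(N-\bar N)x_u]$. Integrate by parts in $x_u$ and use (14). Differentiating $r$ gives the second term of the claim, and differentiating $N$ gives the third. The remaining term is
$$\mu\,\mathbb E[|r|(N-\bar N)]=\mu\,\mathbb E[(|r|-2\tau'(F))(N-\bar N)].$$
Since $\big||r|-2\tau'(F)\big|\le|F|$, this is $\tilde O(d^{-1/2})$ by Lemma 3 and (13). ∎

### B.3 Proof of Theorem 3

Call a time *early* if $A$ has not yet exceeded $d^{-1/2}$, and *late* otherwise. We use a continuity argument, adding to (12) the hypotheses that $|\chi|'>0$ and that $Y\le1$ at early times. Both hold strictly at $t_0$.

At early times $\|F\|=\tilde O(d^{-1/4})$, so $X=Y(1+O(d^{-c}))$. At late times the monotonicity of $a|\chi|=A\sqrt{1+\theta^2}$ gives $A\ge d^{-1/2}/\log d$. Then $p=\tilde O(d^{-1/2})$, and so $\theta\to\infty$.

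***Radial growth.*** By (15),
$$s'+\theta B'=\lambda Q\big[(1-X)(1-2p)+X\theta g/p\big]-Q\theta+o(\lambda).$$
At early times the bracket is, up to $o(1)$, a convex combination of two terms that are bounded below and tend to $1$ as $\theta\to\infty$. At late times it is $1+o(1)$. Since $\lambda\to\infty$ and $\theta\le\lambda/(1+\delta)$,
$$|\chi|'=\frac{s'+\theta B'}{\sqrt{1+\theta^2}}\ge\frac{c_\delta\lambda Q}{\sqrt{1+\theta^2}}\ge c, \tag{20}$$
where $c_\delta$ depends only on $\delta$.

***The bound on $Y$.*** We have $s\theta'=B'-\theta s'$ and $a'/a=s(s'+\theta B')/a^2$. Using $a\ge|\chi|$,
$$s(\log Y)'\le s'\Big(1+\frac1{1+\theta^2}+\frac{\theta\phi}p\Big)-B'\Big(\frac\phi p-\frac\theta{1+\theta^2}\Big).$$
The last bracket is at least $\theta/2$.

- At an early time with $Y=1$, (15) gives $s'=O(d^{-c})$ and $B'=Q(\lambda g/p-1)+O(d^{-c})\ge c$.
- At a late time with $Y=1/H_0$, we have $X\ge2$, so $s'<0<B'$.

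In both cases $Y'<0$, so these levels cannot be reached from below.

***The bounds on $\theta$.*** The value $\theta=1$ can occur only at an early time. There
$$s\theta'=\lambda Q\big[(1-X)(2\varphi(1)-\Xi(1))+Xg/p\big]+o(\lambda)>0,$$
since $2\varphi(1)-\Xi(1)>0.28$. At $\theta=\sqrt{2\log d}$ we have $dp\le1$, so $X=o(1)$. Then $s'=(1+o(1))\lambda Q$ and $B'=o(\lambda)$, which gives $\theta'<0$.

***The bound on $A$.*** Suppose $A=1$. Then $yS_\theta(n_J\cdot x)\ge c\lambda$ with probability $1-o(1)$. The absolute values of the other terms of $F$ have total mean $O(dp/\theta)+o(1)=o(\lambda)$. Hence $Q=o(1)$, which is impossible before $t_*$.

***Curvature.*** The matrix $\nabla_\chi\Gamma$ is $2d/s$ times the density of $r\tilde x\tilde x^\top$ at $\zeta=\theta$. On this hyperplane, a unit vector $\Delta$ satisfies $\Delta\cdot\tilde x=\Delta_0+\Delta_1\pi_1$ for some $\hat n$, where $|\Delta_0|\le1+\theta$ and $|\Delta_1|\le1$. By (16),
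$$s\,\Delta^\top\nabla_\chi\Gamma\,\Delta=-2\lambda Q(1-X)\theta\phi\;\mathbb E^\circ(\Delta_0+\Delta_1\pi_1)^2+\tilde O(d^{-c}).$$
At early times $X\le1+O(d^{-c})$, and at late times $\phi=\tilde O(d^{-1/2})$. After decreasing $c$, this proves (b). It also shows that $2d\,\mathfrak r_0(\theta)\le d^{-c}$.

***The bound on $\beta$.*** Lemma 5 now gives $|e|'\le\tilde O(d^{-1/2})+d^{-c}|e|/s$. With (20),
$$|\chi|\,\big(|e|/|\chi|\big)'\le\tilde O(d^{-1/2})-c\,|e|/|\chi|.$$
Since $e(t_0)=0$, we obtain $\beta=\tilde O(d^{-1/2})$. This closes the continuity argument and proves (a).

Since $|\chi(t_0)|\ge\kappa^2$ and $|\chi|=\tilde O(1)$, (20) also gives
$$t_*-t_0\le\int_{t_0}^{t_*}\frac{a}{|\chi|}\,dt\lesssim\log\frac1\kappa=o(\log^2d). \tag{21}$$

***Proof of (c).*** We split the trajectory into three pieces.

By (3) and (4), $\|r-r_\infty\|\le\mathsf PA$. Hence $\Gamma=2d\nabla V(\chi)+O(\mathsf PA)$. The first piece ends when $A$ reaches $d^{-C_1}$, where the absolute constant $C_1$ is large enough that the terms $\mathsf PA$ here and below are at most $d^{-2}$. By the nondegeneracy of $\omega_*$, the direction stays within $O(d^{-2})$ of $\omega_*$. Its speed is at most $d^{-1}\frac d{dt}\log|\chi|$, so this piece has length $o(1)$.

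The second piece ends when $A$ reaches $\exp(-(\log d)^{1/3})$. On it $Q=\frac12+o(1)$. Let $\mathcal G$ be the loss of $2\mu x_u$ minus the loss of $F$. Convexity and smoothness of the logistic loss give
$$2d\,aV(\chi)-\mathsf PA^2\le\mathcal G\le2d\,aV(\chi)\le4\lambda A,$$
where the last step uses (7) and $|\Psi(\zeta)|\le2|\zeta|$. In particular $\mathcal G\ge d^{-C_1}$ at the start of the piece. Since (5) is a gradient flow, (20) yields
$$\dot{\mathcal G}\ge|\dot\chi|^2\ge|\dot\chi|\,a|\chi|'\ge c_\delta Q\lambda A\frac{|\dot\chi|}{|\chi|}\ge\frac{c_\delta}{10}\,\mathcal G\,\frac{|\dot\chi|}{|\chi|}.$$
As $\mathcal G\le1$, this piece has length at most $(10C_1/c_\delta)\log d$.

On the third piece, $\log|\chi|$ increases by $O((\log d)^{1/3})$. Lemmas 4 and 5 give $|\Gamma|=O(\lambda)$, which is $O(\theta)|\chi|'$ by (20). Its length is therefore $O((\log d)^{5/6})$.

***Proof of (d).*** At $t_*$ we have $Q\le\frac14$, which forces $\|F\|\ge1$. Lemma 3 gives $1/A=\tilde O(1)$, and hence $p=\tilde O(1/d)$.

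Given $(y,J)$, the sum $A\sum_{j\ne J}S_\theta(n_j\cdot x)$ has mean $o(1)$. By the Hermite expansion, its variance is at most
$$O(A^2dp/\theta^2)+O\big(A^2d^2(p^2|\rho|+p\rho^2)\big)=O(A\lambda/\theta^2)+o(1).$$
With $M=A(\lambda-\theta)\asymp A\lambda$, it follows that
$$\|F-My\|=O(M/\lambda+\sqrt M/\theta)+o(1).$$
Since $\|F\|\ge1$, we have $M\ge c$, and the right side is $o(M)$. ∎

## C Proof that GD follows the symmetric model

We prove Theorem 4. Interpolate the GD parameters linearly in time. Put $\epsilon_0=m^{-1/9}$ and $\Delta_i=\vartheta_i-\vartheta_{j_i,y_i}$. The letters $a,\chi$ refer to the symmetric model.

Theorem 2 gives $|\Delta_i(t_0)|\le\mathsf P\alpha|\chi(t_0)|$. By Chernoff's bound, we may assume that each type contains $(1+O(\epsilon_0^3))m/(2d)$ neurons. We work up to the first time at which some $|\Delta_i|$ equals $\epsilon_0|\chi|$.

Since $a^2-|\chi|^2$ is a positive constant and $|\chi|$ increases, $a$ increases and $a/|\chi|$ decreases. Therefore
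$$a=\tilde O(1),\qquad ha/|\chi|\le\mathsf P/T_1. \tag{22}$$

***Step 1: the skip connection stays nearly optimal.*** Let $G_k=\mathbb E[r\tilde x]$ at step $k$. One step changes the hidden layer by at most $\mathsf Pha^2$ in $L^2$, where we read $a=a_0$ before $t_0$. By Lemma 1,
$$G_{k+1}=(I-\eta\mathcal M_k)G_k+O(\mathsf Pha^2),\qquad\mathcal M_k=\int_0^1\mathbb E\big[\tau'\big(f_k+q(f_{k+1}-f_k)\big)\tilde x\tilde x^\top\big]\,dq.$$
We always have $\eta\mathcal M_k\preceq1.6I$. For $k\le T_1$ we have $\mathcal M_k=\frac14I+o(1)$, so the contribution of $G_0$ is negligible by step $T_1$. From then on, as long as $\mathcal M_k\succeq I/d$,
$$|G_k|\le\mathsf Pha^2. \tag{23}$$

We verify the lower bound on $\mathcal M_k$ by induction. Summing (23) gives $|z|\le\mathsf P$. Hence $f-F$ is an affine function with coefficients at most $\mathsf P$, plus a function of norm at most $\mathsf P\epsilon_0$. By (3), (4) and (23),
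$$4\|r-r^*\|^2\le\mathsf P\epsilon_0\|r-r^*\|+\mathsf Ph.$$
Thus $\|r-r^*\|\le\mathsf P\epsilon_0$. Since $\tau'(f)=|r|(1-|r|)$, it follows that $\mathcal M_k=\mathbb E[\tau'(F)\tilde x\tilde x^\top]+O(\mathsf P\epsilon_0)$.

For any unit vector $\hat z$, Gaussian anti-concentration gives $\Pr(|\hat z\cdot\tilde x|\le d^{-1/4})=o(1)$. With Theorem 3(a),
$$\Pr\big(|F|\le4/\varepsilon,\ |\hat z\cdot\tilde x|>d^{-1/4}\big)\ge\varepsilon/3.$$
This gives $\mathcal M_k\succeq I/d$ and closes the induction.

On the same event, $|r-r^*|\ge c\min(1,|f-F|)$. Take $\hat z$ along the affine part of $f-F$. By Markov's inequality applied to the other part, the affine part has coefficients at most $\mathsf P\epsilon_0$. Hence $\|f-F\|\le\mathsf P\epsilon_0$.

***Step 2: the error equation.*** The interpolated neurons satisfy
$$\dot\vartheta_i=2d\,\mathbb E[r\nabla\psi(\vartheta_i)]+O(\epsilon_0^3a).$$
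There are three sources of error. Sampling contributes $\mathsf P\kappa^3a$. The variation of the vector field within a step contributes $\mathsf Pa\cdot ha/|\chi|$, which is controlled by (22). When $\varsigma=-1$, the identity $\sigma(\zeta)=\sigma(-\zeta)+\zeta$ contributes $\mathsf Pa|G_k|$.

Let $\mathcal V_t(\vartheta)=2d\,\mathbb E[r^*\psi(\vartheta)]$. Each reference unit follows $\nabla\mathcal V_t$. At $\vartheta_{1,+}$ the Hessian is
$$\begin{pmatrix}0&\Gamma^\top\\ \Gamma&a\nabla_\chi\Gamma\end{pmatrix},$$
and the other units are related to this one by symmetry.

The function $r^*$ is bounded and $\mathsf P$-Lipschitz in $x$. The entries of the Hessian are Gaussian integrals of it, times polynomials, over a halfspace or a hyperplane. Within distance $\epsilon_0|\chi|$ of a reference unit, the Hessian thus changes by at most $\mathsf P\epsilon_0a/|\chi|$. By Theorem 3(b), its eigenvalues there are at most
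$$\varkappa=|\Gamma|+2d^{-c}a/|\chi|.$$
Consequently,
$$\tfrac12\tfrac d{dt}|\Delta_i|^2\le\varkappa|\Delta_i|^2+2d\,\mathbb E[(r-r^*)\,\nabla\psi(\vartheta_i)\cdot\Delta_i]+O(\epsilon_0^3a|\Delta_i|). \tag{24}$$

Let $\ell(t)$ be the length of $\chi/|\chi|$ up to time $t$, and define
$$\mathcal E(t)=|\chi(t)|\exp\Big(\ell(t)+2d^{-c}\int_{t_0}^t\frac a{|\chi|}\Big).$$
Since $|\Gamma|=|\dot\chi|/a\le\frac d{dt}(\log|\chi|+\ell)$, we have $\dot{\mathcal E}\ge\varkappa\mathcal E$. By Theorem 3(c) and (21), $|\chi|\le\mathcal E\le\mathsf P|\chi|$.

***Step 3: the interaction is dissipative on average.*** Linearizing $\sigma$ creates an error only where the activation changes. For neuron $i$, this set has probability at most $\mathsf P\epsilon_0$, and the error on it is $O(\epsilon_0a|\chi||\tilde x|)$. Including the bilinear terms and the imbalance between types gives
$$\frac{2d}m\sum_i\nabla\psi(\vartheta_i)\cdot\Delta_i=f-F+\text{affine}+\mathrm{rem},\qquad\|\mathrm{rem}\|\le\mathsf P\epsilon_0^{3/2}a|\chi|.$$
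By (4), (22) and (23), the affine term has inner product at most $\epsilon_0^3a|\chi|$ with $r-r^*$.

Average (24) over $i$, and apply (3) and Young's inequality. With $D=\frac1m\sum_i|\Delta_i|^2$,
$$\tfrac12\dot D+2\|r-r^*\|^2\le\varkappa D+\mathsf P\epsilon_0^3a|\chi|.$$
Divide by $\mathcal E^2$ and integrate, using (21). This yields
$$\int_{t_0}^t\frac{\|r-r^*\|^2}{\mathcal E^2}\le\mathsf P\epsilon_0^3. \tag{25}$$

***Step 4: individual neurons.*** From (24),
$$\frac d{dt}\frac{|\Delta_i|}{\mathcal E}\le\mathsf Pa\frac{\|r-r^*\|}{\mathcal E}+O\Big(\epsilon_0^3\frac a{|\chi|}\Big).$$
Integrate, and apply Cauchy–Schwarz with (21), (22) and (25). We obtain $|\Delta_i|\le\mathsf P\epsilon_0^{3/2}|\chi|$ for every $i$. For $C$ large this is less than $\epsilon_0|\chi|/2$. So the stopping time does not occur on $[t_0,t_*]$. ∎

## D Proofs of the lower bounds

We prove Proposition 1. Let $\mathbb E_0$ denote expectation under $\mathcal N(0,I_d)$. For a unit vector $v$, let
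$$\mathcal L_v(x)=e^{\lambda v\cdot x-\lambda^2/2}=\sum_{l\ge0}\frac{\lambda^l}{l!}\mathrm{He}_l(v\cdot x).$$
The two classes have likelihood ratios $\mathcal L_\pm=\frac1d\sum_j\mathcal L_{\pm e_j}$.

***Part (a).*** We may assume $\delta<1$. Take $q=1+\delta$. The von Bahr–Esseen inequality states that $\mathbb E|\sum_jX_j|^q\le2\sum_j\mathbb E|X_j|^q$ for independent centered variables and $1\le q\le2$. It gives
$$\mathbb E_0|\mathcal L_\pm-1|^q\lesssim d^{1-q}e^{q(q-1)\lambda^2/2}\le d^{(q-1)(q(1-\delta)^2-1)}\to0.$$
So the two classes are at total variation distance $o(1)$.

***Part (b).*** Fix an integer $D>4C'$, and split each likelihood ratio at Hermite degree $D$.

For independent uniform unit vectors $v,\bar v$, the inner product
$$\mathbb E_0[\mathcal L_v^{>D}\mathcal L_{\bar v}^{>D}]=\sum_{l>D}\frac{(\lambda^2v\cdot\bar v)^l}{l!}$$
has second moment $\tilde O(d^{-D})$. Hence the operator $\mathbb E_v[\mathcal L_v^{>D}\otimes\mathcal L_v^{>D}]$ has Hilbert–Schmidt norm $\tilde O(d^{-D/2})$.

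For $f$ in the unit ball, $(f\mp1)^2$ has norm at most $2$ in the space with kernel $(1+\mathcal K)^2$. The integral operator of this kernel has trace $O(d^{2C'})$. Therefore
$$\mathbb E_v\sup_f\big(\mathbb E_0[(f\mp1)^2\mathcal L_v^{>D}]\big)^2=\tilde O(d^{2C'-D/2})=o(1).$$
By the triangle and Markov inequalities, the high-degree parts of $\mathcal L_\pm$ contribute $o(1)$ to the risk, uniformly in $f$, with probability $1-o(1)$.

The function $\mathcal L_\pm^{\le D}-1$ is an average of $d$ independent centered polynomials. Each of its $L^q$ norms, for fixed $q$, is $\tilde O(d^{-1/2})$. Its absolute value thus exceeds $d^{-1/4}$ with probability smaller than any power of $1/d$. Since $(f\mp1)^2\le2(1+\mathcal K(x,x))$, that event is negligible. We conclude that
$$\mathbb E(f-y)^2=\tfrac12\sum_\pm\mathbb E_0[(f\mp1)^2\mathcal L_\pm]\ge(1-d^{-1/4})\,\mathbb E_0[f^2+1]-o(1)\ge1-o(1).\qquad∎$$
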